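# The Capacity of the Gaussian Multiple Access Diamond Channel with One Round of Base-Station Cooperation to Within a Universal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central processor is connected by noiseless links to $K$ base stations, which hold one round of conferencing and then transmit to a single user over a scalar Gaussian multiple access channel. We determine the capacity to within 7.5 bits per channel use, and also to within a universal factor. The result holds for every $K$, all fronthaul and conferencing capacities, and all channel gains. The approximating rate is the value of a finite convex program and is achieved by routing and beamforming. The cut-set bound can miss the capacity by $\frac12\log K-O(\log\log K)$, so a new converse is needed. With three rounds of conferencing, the same scheme can lose $\frac12\log K-O(\log\log K)$, even with multi-hop routes. Moreover, an algorithm approximating the three-round capacity within a computable gap $o(\log K)$ would compute the broadcast rate of every index coding problem.

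## I. Introduction

In the downlink of a cloud radio access network (C-RAN), a central processor (CP) feeds base stations (BSs) over links of finite capacity. Giving different data to the BSs uses the links efficiently, while giving them the same data lets them beamform. The beamforming gain of $K$ BSs can reach $\frac12\log K$. Any description of capacity that stays accurate in large networks must therefore resolve this tradeoff.

The basic model is the multiple access diamond channel [2]. Its Gaussian capacity is known in certain parameter ranges for two relays [3], [4] and for symmetric networks with more relays [5]. These results combine Marton coding with Ozarow's converse technique [6]. Conferencing between two relays was studied in [7], [8]. Dikshtein, Saeedi Bidokhti and Shamai [1] improved the two-relay converse and gave bounds for three conferencing relays. They left general $K$ open, pointing to the many paths that information can take, and suggested imposing symmetry and restricting the cooperation links.

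General approximation theorems have gaps that grow with the network. The gap is linear in the number of nodes in [9], [10], and logarithmic in the number of relays for C-RANs without conferencing in [11]. Niesen and Diggavi [12] obtained a constant gap for the symmetric diamond network with a Gaussian first hop, and asked how far size-independent approximations extend. Wydaeghe [13] recently showed that no computable one exists for general Gaussian networks.

In this work we obtain a size-independent approximation for the Gaussian model of [1], with arbitrary $K$, no symmetry, and no restriction on the link capacities (Theorem 1). Up to 7.5 bits, no code improves on forwarding pieces of the message and beamforming them. The converse combines Ozarow's noisy copy of the output, the I-MMSE relation [14], and a priced layering of the channel in the manner of Tse and Hanly [15]. The new step converts the information that an arbitrary code places at the BSs into routes, with a loss that does not accumulate over signal levels.

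As in [1], [8], Theorem 1 assumes that each conferencing message depends only on the sender's input from the CP. We show that this assumption matters. With three rounds, coding inside the conference can beat routing by an unbounded amount (Theorem 2), and approximating capacity becomes at least as hard as index coding (Theorem 3).

## II. Problem Formulation

Logarithms are natural and rates are in nats, unless bits are specified. Let $C_{jj}$ be the capacity of the link from the CP to BS $j$. For $k\ne j$, let $C_{kj}$ be the capacity of the link from BS $j$ to BS $k$. For a link $a=(k,j)\in[K]^2$, we call $j$ its *root* and $k$ its *head*.

A uniform message $M$ is sent in three phases, using a block of length $n$.

1. *CP to BSs:* BS $j$ receives an index $W_{jj}$ of rate at most $C_{jj}$, which is a function of $M$.
2. *Conferencing:* BS $j$ sends to BS $k$ an index $W_{kj}$ of rate at most $C_{kj}$, which is a function of $W_{jj}$.
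3. *BSs to the user:* BS $k$ transmits a function $X_k^n$ of $(W_{k1},\dots,W_{kK})$ over the channel

$$Y=X_1+\dots+X_K+Z,\qquad Z\sim\mathcal N(0,1),\qquad \tfrac1n\mathbb E\|X_k^n\|^2\le P_k .$$

Channel gains are absorbed in the powers $P_k\ge0$. The capacity $\mathsf C$ is the supremum of the rates at which the user can recover $M$ with vanishing average error probability.

**Remark 1.** In the $r$-round model, the second phase is repeated $r$ times. Each index may depend on everything its sender received earlier, and $C_{kj}$ bounds the total rate over all rounds. We denote this capacity by $\mathsf C^{(r)}$, so $\mathsf C=\mathsf C^{(1)}$.

## III. The Case of One Round

### A. Lower Bound

A *route* is a nonempty set $T$ of links such that $(k,j)\in T$ implies $(j,j)\in T$. Let $\mathcal K(T)$ be the set of its heads. Define $R_{\rm rt}$ as the maximum of $\sum_Tr_T$ over nonnegative $r_T$ and $p_{kT}$ satisfying

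$$\sum_{T\ni a}r_T\le C_a,\qquad \sum_Tp_{kT}\le P_k\tag{1}$$

for all $a$ and $k$, and

$$\sum_{T\in\mathcal S}r_T\le\frac12\log\Big(1+\sum_{T\in\mathcal S}Q_T\Big),\qquad Q_T\triangleq\Big(\sum_{k\in\mathcal K(T)}\sqrt{p_{kT}}\Big)^2,\tag{2}$$

for every set $\mathcal S$ of routes. Each $Q_T$ is concave in the powers, so this is a convex program.

**Lemma 1.** $\mathsf C\ge R_{\rm rt}$.

*Proof.* Split $M$ into independent parts of rates $r_T$, and forward part $T$ along route $T$. The BSs in $\mathcal K(T)$ encode it with a common Gaussian codebook, BS $k$ using power $p_{kT}$. Each BS transmits the sum of its codewords. The user sees a Gaussian multiple access channel with one sender per route, whose capacity region is (2) [18]. ∎

### B. Upper Bound

**Theorem 1.** For one round of conferencing, every $K$, all link capacities and all powers,

$$R_{\rm rt}\le\mathsf C\le\min\{R_{\rm rt}+\log170,\ 102\,R_{\rm rt}\}.$$

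In particular, $R_{\rm rt}$ is within 7.5 bits of capacity.

The proof is given in Appendices A–D. We put prices on links and powers, and show that routing a slightly smaller rate costs no more than any given code. To do so, we reveal the indices of the code in decreasing order of price, and examine a noisy output that carries one nat about what remains. If the remaining rate is large, the BSs must be well informed about this output. That requires either a good cheap route, or a redundancy in the code for which it has already paid.

### C. Example: The Cut-Set Bound

Take $C_{jj}=1$, no conferencing, and $P_k=P=e^{2K}/K^2$. With Gaussian inputs of pairwise correlation $1/2$, the cut through $s<K$ fronthaul links has value at least

$$s+\frac12\log\frac{P(K-s)^2}{2(s+1)}\ge K-1 .$$

The remaining cut has value $K$, so the cut-set bound is at least $K-1$.

Now suppose $R_{\rm rt}\ge K-\log K$. Then (1) gives $\sum_Tr_T(|\mathcal K(T)|-1)\le\log K$. Routes reaching more than $1+\log K$ BSs therefore carry total rate at most 1. By Cauchy–Schwarz, the others have total received power at most $(1+\log K)KP$. Theorem 1 yields

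$$\mathsf C\le K-\tfrac12\log K+O(\log\log K).$$

The same bound is immediate if $R_{\rm rt}<K-\log K$.

## IV. The Case of Three Rounds

### A. Bounds on Capacity

An index coding problem $G$ has $N$ receivers. Receiver $i$ wants message $i$ and knows the messages in $A_i\subseteq[N]\setminus\{i\}$. Let $\mathscr C(G)\subseteq[0,1]^N$ be its capacity region for a broadcast of unit rate. This region is compact and convex. The broadcast rate $\beta\in[1,N]$ is the reciprocal of the largest symmetric rate in it.

We use two facts from [16]. The zero-error and vanishing-error regions coincide, and $\beta$ is multiplicative under the lexicographic product of problems.

Fix an integer $L\ge N^2$ and put $\rho=\lceil\log L\rceil$. Let $\Lambda$ be the finite set of vectors $\lambda\in\mathbb R^N$ whose entries are nonnegative multiples of $N^{-2}$, with $1\le\sum_i\lambda_i\le2$. For $\lambda\in\Lambda$, form a network on the $K=L(4N+2)+2$ BSs

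$$\mathtt u,\ \mathtt t,\qquad \mathtt h_c,\ \mathtt z_c,\qquad \mathtt x_{ci},\ \mathtt m_{ci},\ \mathtt y_{ci},\ \mathtt d_{ci}\qquad(c\in[L],\ i\in[N]).$$

The link from the CP to $\mathtt u$ has capacity $\rho$. The links below have capacity 1, and all others have capacity 0.

| Used in | Links |
|---|---|
| Fronthaul | CP $\to\mathtt x_{ci}$ |
| Round 1 | $\mathtt u\to\mathtt m_{ci}$; $\ \mathtt x_{ci}\to\mathtt m_{ci}$; $\ \mathtt x_{ci}\to\mathtt h_c$; $\ \mathtt x_{cj}\to\mathtt d_{ci}$ for $j\in A_i$ |
| Round 2 | $\mathtt m_{ci}\to\mathtt y_{ci}$; $\ \mathtt h_c\to\mathtt z_c$ |
| Round 3 | $\mathtt y_{ci}\to\mathtt t$; $\ \mathtt y_{ci}\to\mathtt d_{ci}$; $\ \mathtt z_c\to\mathtt d_{ci}$ |

BS $\mathtt t$ has power $5L\cdot8^{LN}$, BS $\mathtt d_{ci}$ has power $\lambda_i^2/L$, and all other powers are zero. The paths to the strong BS $\mathtt t$ carry rate $LN$. A common message can be added onto these saturated paths, and the weak BSs can beamform it if they learn enough to unmask it.

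**Proposition 1.** There is an absolute constant $L_0$ such that, for every $G$ and every $L\ge\max\{N^2,L_0\}$,

$$-\frac12\log(4\rho)\ \le\ \min_{\lambda\in\Lambda}\mathsf C^{(3)}-LN-\frac12\log\frac L\beta\ \le\ 3 .$$

The proof is given in Appendix E.

### B. Consequences

Define $R_{\rm rt}^{\infty}$ by (1)–(2), allowing as a route any nonempty set of links each of which can be reached from the CP within the set.

**Theorem 2.** For infinitely many $K$ there is a network with $K$ BSs in which

$$\mathsf C^{(3)}-R_{\rm rt}^{\infty}\ge\tfrac12\log K-O(\log\log K).$$

**Theorem 3.** Let $\epsilon(K)=o(\log K)$ be computable. Suppose an algorithm approximates $\mathsf C^{(3)}$ within $\epsilon(K)$ for all networks with rational link capacities and powers. Then an algorithm computes the broadcast rate of every index coding problem to any prescribed accuracy.

Both proofs are given in Appendix F.

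**Remark 2.** Theorem 3 is a reduction and does not by itself prove impossibility. We know of no algorithm that computes $\beta$, and the exact threshold problem for $\beta$ is undecidable [17].

## V. Conclusions and Discussion

With one round of conferencing, routing and beamforming achieve the Gaussian capacity within a universal constant, whatever the size and asymmetry of the network. With three rounds this fails, and any comparably accurate computable formula would solve index coding.

We have not determined the exact capacity or optimized the constants, and the program (1)–(2) is of more than polynomial size. The case of two rounds remains open.

## Appendix

For a code of length $n$, all entropies, mutual informations and mean square errors are divided by $n$. We write $\langle A,B\rangle=\frac1n\mathbb E[A^{\mathsf T}B]$, with norm $\|\cdot\|$, and omit the superscript $n$. Put $R=I(M;Y)$. By Fano's inequality, it suffices to bound $R$ for every code.

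### A. Multiletter Upper Bound

Fix positive link prices $w_a$ and positive power prices $1/g_k$. Write

$$w(T)=\sum_{a\in T}w_a,\qquad g(T)=\sum_{k\in\mathcal K(T)}g_k,\qquad \Phi=\sum_aw_aC_a+\sum_k\frac{P_k}{g_k}.$$

**Lemma 2.** Let $R^*>0$. If

$$\int_0^{R^*}\min_T\Big[w(T)+\frac{2e^{2s}}{g(T)}\Big]ds\le\Phi\tag{3}$$

for all positive prices, then $R_{\rm rt}\ge R^*$.

*Proof.* The vectors of capacities and powers for which $R_{\rm rt}\ge R^*$ form a closed, convex, upward closed subset of the nonnegative orthant. If our network lies outside it, there are prices at which every point of the set costs more than $\Phi$. After a small perturbation, these prices are positive.

Assign each $s\in[0,R^*]$ to a minimizing route in (3), and let $I_T$ be the set assigned to $T$. Put

$$r_T=|I_T|,\qquad Q_T=\int_{I_T}2e^{2s}ds,\qquad p_{kT}=Q_T\frac{g_k^2}{g(T)^2}\quad(k\in\mathcal K(T)).$$

Then (2) holds, because $\int_I2e^{2s}ds\ge e^{2|I|}-1$ for $I\subseteq[0,\infty)$. The resources used cost exactly the left side of (3), a contradiction. ∎

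Define

$$q(\theta)=\max_Tg(T)\,(\theta-w(T))^+,\qquad \ell(\theta)=\tfrac12\log^+\big(q(\theta)/2\big).$$

The integrand in (3) exceeds $\theta$ exactly when $2e^{2s}>q(\theta)$. Hence the left side of (3) equals

$$\int_0^\infty(R^*-\ell(\theta))^+d\theta.\tag{4}$$

We next order the links. Write $w_j=w_{jj}$. Put $u_{kj}=w_{kj}$ for $k\ne j$, and $u_{jj}=0$. Let

$$d_k=\min_j(w_j+u_{kj}),\qquad \pi_{kj}=\max\{w_j,d_k\}\le w_j+u_{kj}.$$

Thus $d_k$ is the price of the cheapest route to BS $k$. Order the links by decreasing $\pi_a$, breaking ties arbitrarily. Define

$$F(\theta)=(W_a:\pi_a>\theta),\qquad B_k(\theta)=(W_{kj}:\pi_{kj}>\theta),\qquad J(\theta)=I(M;Y|F(\theta)).$$

The function $J$ is nondecreasing and right-continuous, and

$$R\le H(F(\theta))+J(\theta).\tag{5}$$

Let $\phi_a$ be the entropy of $W_a$ given all earlier indices. Let $\chi_a$ be its entropy given the earlier indices with the same root. For $a=(k,j)$, define the priced redundancy

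$$\gamma_a=w_j(\chi_a-\phi_a)+u_a\big(H(W_a)-\phi_a\big)\ge0 .$$

All indices with root $j$ are functions of $W_{jj}$, so $\sum_k\chi_{kj}\le C_{jj}$. This is where the one-round assumption enters. It follows that

$$\sum_aw_aC_a\ \ge\ \sum_a\gamma_a+\sum_a\pi_a\phi_a\ =\ \sum_a\gamma_a+\int_0^\infty H(F(\theta))\,d\theta .$$

With $\Psi=\sum_a\gamma_a+\sum_kP_k/g_k$, we obtain

$$\Phi\ge\Psi+\int_0^\infty H(F(\theta))\,d\theta.\tag{6}$$

### B. Auxiliary Lemma on Beamforming

Let $S=\sum_kX_k$. Let $V_t$ be $tS$ plus an independent standard Brownian motion in $\mathbb R^n$, so that $V_1$ is equivalent to $Y$. For any function $F$ of $M$, the I-MMSE relation [14] states that

$$I(M;V_t|F)=\frac12\int_0^t\operatorname{mmse}(S|F,V_s)\,ds.\tag{7}$$

Consider functions $F_0,\dots,F_m$ of $M$, each determining the next. For each $k$, consider also $B_{k,0},\dots,B_{k,m}$, each determining the next. Assume that $B_{k,0}$ determines $X_k$, and that $F_l$ determines $B_{k,l}$.

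Suppose $J_l\triangleq I(M;V_1|F_l)\ge b>0$ for $1\le l\le m$. Then $S$ is not a function of $F_l$, so the integrand in (7) is positive. For $\xi\in[0,b]$, let $t_l(\xi)$ be the solution of $I(M;V_t|F_l)=\xi$. Put $V=V_{t_m(b)}$ and $p_{k,0}=0$, and for $l\ge1$ put

$$p_{k,l}=\frac1b\int_0^b\operatorname{mmse}(X_k|F_l,V_{t_l(\xi)})\,d\xi,\qquad \alpha_{k,l}=I(B_{k,l-1};V|F_m,B_{k,l}).$$

**Lemma 3.** We have $p_{k,0}\le\dots\le p_{k,m}\le P_k$, and

$$\sqrt2\,b\,e^{J_m-b}\le\sum_{l=1}^m\sum_k\sqrt{(p_{k,m}-p_{k,l-1})\,\alpha_{k,l}}\,.$$

*Proof.* Conditioning on a finer function of $M$ decreases $I(M;V_t|\cdot)$. Hence $t_{l-1}(\xi)\ge t_l(\xi)$ for $l\ge2$. A mean square error decreases under finer conditioning and with $t$. This proves the first claim.

Fix $\xi$, and put $t=t_m(\xi)$ and $D=\operatorname{mmse}(S|F_m,V_t)$. Define

$$G_{k,l}=\mathbb E[S|F_m,V_t,B_{k,l-1}]-\mathbb E[S|F_m,V_t,B_{k,l}],$$

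$$U_{k,l}=\mathbb E[X_k|F_{l-1},V_t]-\mathbb E[X_k|F_m,V_t].$$

The vector $G_{k,l}$ is a function of $(F_{l-1},V_t)$ and has mean zero given $(F_m,V_t)$. Since $B_{k,0}$ determines $X_k$,

$$D=\sum_k\big\langle X_k,S-\mathbb E[S|F_m,V_t]\big\rangle=\sum_{k,l}\langle X_k,G_{k,l}\rangle=\sum_{k,l}\langle U_{k,l},G_{k,l}\rangle.\tag{8}$$

Now $\|U_{k,l}\|^2=\operatorname{mmse}(X_k|F_m,V_t)-\operatorname{mmse}(X_k|F_{l-1},V_t)$. The ordering of the times therefore gives

$$\int_0^b\|U_{k,l}\|^2d\xi\le b\,(p_{k,m}-p_{k,l-1}).$$

Similarly, $\|G_{k,l}\|^2$ is a difference of two mean square errors for $S$. Since $d\xi=\frac12D\,dt$, (7) gives

$$\int_0^b\frac{\|G_{k,l}\|^2}{D}\,d\xi=\alpha_{k,l}.$$

Divide (8) by $\sqrt D$, integrate, and apply Cauchy–Schwarz:

$$\int_0^b\sqrt D\,d\xi\le\sum_{k,l}\sqrt{b\,(p_{k,m}-p_{k,l-1})\,\alpha_{k,l}}\,.$$

As $\int_0^bD^{-1}d\xi=t_m(b)/2$, Jensen's inequality bounds the left side below by $b\sqrt{2b/t_m(b)}$. Finally, $\operatorname{mmse}(S|F_m,V_s)\le1/s$ and (7) give $J_m-b\le-\frac12\log t_m(b)$. ∎

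### C. From Information to Routes

We return to the notation of Appendix A.

**Lemma 4.** Let $\theta''<\theta'\le\theta$ with $\theta'\ge0$, and let $v>0$. Suppose $I(M;V|F(\theta))=b>0$. Put

$$\alpha_k=I\big(B_k(\theta'');V\,|\,F(\theta),B_k(\theta')\big),\qquad \Gamma=\sum_{\theta''<\pi_a\le\theta}\gamma_a .$$

Then, with $\kappa=2e/(e-1)$,

$$\sum_kg_k\alpha_k\le\kappa\,\frac{q(\theta'+v)}{v^2}\,(3bv+4\Gamma).$$

*Proof.* Write $F=F(\theta)$, $\mathcal A=\{a:\theta'<\pi_a\le\theta\}$ and $\mathcal B=\{a:\theta''<\pi_a\le\theta'\}$.

*Step 1: residual capacities.* Reorder $\mathcal A$ by decreasing price of the root, and follow it by $\mathcal B$ in the original order. Call this order $\prec$. On $\mathcal A\cup\mathcal B$, define

$$\phi'_a=H(W_a|F,W_{\prec a}),\qquad \eta_a=I(W_a;V|F,W_{\prec a}).$$

Then $\phi'_a=\phi_a$ on $\mathcal B$, and $\sum_a\eta_a\le b$. Let $\mathcal L_j$ be the set of links of $\mathcal A\cup\mathcal B$ with root $j$. For each root $j$ and each $a\in\mathcal B$, define the nonnegative numbers

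$$s_j=H(W_{\mathcal L_j}|F)-\sum_{a\in\mathcal L_j}\phi'_a,\qquad z_j=s_j+\sum_{a\in\mathcal L_j}\eta_a,$$

$$s_a=H(W_a)-\phi_a,\qquad z_a=s_a+\eta_a .$$

For each $\tau\ge0$, the set $\mathcal U=\{(k,j)\in\mathcal A:w_j>\tau\}$ is an initial segment of $\prec$. Hence $\sum_{\mathcal U}\phi'_a=H(W_{\mathcal U}|F)\ge\sum_{\mathcal U}\phi_a$. Integrating over $\tau$ gives $\sum_{\mathcal A}w_j\phi'_{kj}\ge\sum_{\mathcal A}w_j\phi_{kj}$. Also $H(W_{\mathcal L_j}|F)\le\sum_{\mathcal L_j}\chi_a$. Therefore

$$\sum_jw_js_j+\sum_{a\in\mathcal B}u_as_a\le\Gamma.\tag{9}$$

*Step 2: a cut bound.* We claim that

$$\alpha_k\le\min\Big\{b,\ \sum_{j:(k,j)\in\mathcal B}\min\{z_j,z_{kj}\}\Big\}.\tag{10}$$

The bound $b$ is immediate. If no link of $\mathcal B$ has head $k$, then $\alpha_k=0$. Otherwise $d_k\le\theta'$, so every link of $\mathcal A$ with head $k$ lies in the initial segment $\mathcal A^+=\{(k',j)\in\mathcal A:w_j>\theta'\}$.

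For each $(k,j)\in\mathcal B$, let $\mathcal U_j=\mathcal L_j$ if $z_j\le z_{kj}$, and $\mathcal U_j=\{(k,j)\}$ otherwise. These roots have $w_j\le\theta'$, so the union $\mathcal U$ of these sets comes after $\mathcal A^+$. Thus

$$\alpha_k\le I(W_{\mathcal U};V,W_{\mathcal A^+}|F)\le\sum_jH(W_{\mathcal U_j}|F)-\sum_{a\in\mathcal U}H(W_a|F,V,W_{\prec a}).$$

The last entropy equals $\phi'_a-\eta_a$, and (10) follows.

*Step 3: splitting a set of links into cheap routes.* Define weights $\hat w_j=\min\{1,4w_j/v\}$ and $\hat u_a=\min\{1,4u_a/v\}$. For $\mathcal E\subseteq\mathcal B$, let $\hat w(\mathcal E)$ be the total weight of its links and of its distinct roots. Let $g(\mathcal E)$ be the sum of $g_k$ over its distinct heads. We claim that

$$g(\mathcal E)\le\frac{2q(\theta'+v)}{v}\big(1+\hat w(\mathcal E)\big).\tag{11}$$

Partition $\mathcal E$ into groups as follows.

- Each link of weight 1 is a group by itself.
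- For each root, pack its other links into groups of weight in $[1,2)$, leaving a remainder of weight below 1.
- Add $\hat w_j$ to the weight of the remainder of root $j$, if it is nonempty. Each remainder that now has weight at least 1 is a group.
- Pack the other remainders into groups of weight in $[1,2)$, with at most one group of smaller weight left over.

There are at most $1+\hat w(\mathcal E)$ groups. The head of a single link is reached at price $d_k\le\theta'$. Any other group with a single root is covered by a route of price at most $\theta'+v/2$. A group from the last stage is covered at price at most $v/2$. By the definition of $q$, each such route has $g(T)\le2q(\theta'+v)/v$. This proves (11).

*Step 4: randomized rounding.* Select each root $j$ independently with probability $\nu_j=\min\{1,z_j/b\}$. If $j$ is selected, put each $(k,j)\in\mathcal B$ into $\mathcal E$ independently with probability $\min\{1,z_{kj}/(b\nu_j)\}$.

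For fixed $k$, the links $(k,j)$ then appear independently, with probabilities $\min\{b,z_j,z_{kj}\}/b$. By (10), BS $k$ is a head of $\mathcal E$ with probability at least $(1-1/e)\alpha_k/b$. By (9) and $\sum_a\eta_a\le b$,

$$\mathbb E\,\hat w(\mathcal E)\le\frac1b\Big(\sum_j\hat w_jz_j+\sum_{a\in\mathcal B}\hat u_az_a\Big)\le2+\frac{4\Gamma}{bv}.$$

Taking expectations in (11) proves the lemma. ∎

### D. Proof of Theorem 1

*The additive bound.* Let $\Delta=\log170$. We may assume $R>\Delta$, and we verify (3) for $R^*=R-\Delta$. By (4)–(6), it is enough to show that

$$\int_0^\infty(J(\theta)-\ell(\theta)-\Delta)^+d\theta\le\Psi .$$

This follows by integrating over $h\ge\Delta$ the estimate

$$\big|\{\theta\ge0:J(\theta)>\ell(\theta)+h\}\big|\le170\,e^{-h}\,\Psi,\tag{12}$$

which we now prove.

Let $\tau_0=0$, and for $i\ge1$ let $\tau_i$ solve $q(\tau_i)=2\cdot36^i$. The set in (12) is covered by the sets

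$$\{\theta\in[\tau_i,\tau_{i+1}):J(\theta)>h+i\log6\},\qquad i\ge0 .$$

Each is empty or of the form $[\tau_{i+1}-\sigma_i,\tau_{i+1})$. Put $\sigma_i=0$ for the empty ones, which are all but finitely many.

Retain the index $i$ if $\sigma_i>0$ and $\sigma_{i'}\le2^{i'-i}\sigma_i$ for all $i'>i$. Whenever $\sigma_i>0$, an index $i'\ge i$ maximizing $2^{-i'}\sigma_{i'}$ is retained, and it satisfies $\sigma_i\le2^{i-i'}\sigma_{i'}$. The left side of (12) is therefore at most $2v$, where $v$ is the total length of the retained intervals.

Let $i_1<i_2<\cdots$ be the retained indices, with intervals $[\theta_m,\theta_m+v_m)$, and put $\theta_0=-1$. For each $m$, apply Lemma 3 with $b=1$, $F_l=F(\theta_l)$ and $B_{k,l}=B_k(\theta_l)$. The numbers $p_{k,l}$ do not depend on $m$. Define

$$p_l=\sum_k\frac{p_{k,l}}{g_k},\qquad \Gamma_l=\sum_{\pi_a\le\theta_l}\gamma_a,\qquad \psi_l=p_l+\Gamma_l .$$

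Then $0=\psi_0\le\psi_1\le\dots\le\Psi$.

Use Cauchy–Schwarz over $k$, and then Lemma 4 with thresholds $\theta_{l-1},\theta_l,\theta_m$ and length $v_l$. Since $q(\theta_l+v_l)=2\cdot36^{i_l+1}$, we get

$$e^{h-1}6^{i_m}\le\sum_{l\le m}\frac{\sqrt\kappa\;6^{i_l+1}}{v_l}\sqrt{(p_m-p_{l-1})\big(3v_l+4(\Gamma_m-\Gamma_{l-1})\big)}\,.$$

We have $6e\sqrt\kappa<30$, $\ v_m\le2^{i_m-i_l}v_l$, and $i_m-i_l\ge m-l$. With $\sqrt{xy}\le x+y/4$, this gives

$$e^hv_m\le30\sum_{l\le m}3^{-(m-l)}\Big(\psi_m-\psi_{l-1}+\tfrac34v_l\Big).$$

For fixed $r=m-l$, the differences $\psi_m-\psi_{l-1}$ sum over $m$ to at most $(r+1)\Psi$. Since $\sum_{r\ge0}(r+1)3^{-r}=\frac94$ and $\sum_{r\ge0}3^{-r}=\frac32$,

$$e^hv\le68\Psi+34v .$$

For $e^h\ge170$ this yields $v\le85e^{-h}\Psi$, which proves (12). Hence $R_{\rm rt}\ge R-\log170$.

*The multiplicative bound.* Suppose $R>0$, and put $b=R/2$ and $\theta=\Phi/b$. Since $H(F(\cdot))$ is nonincreasing, (6) gives $H(F(\theta))\le b$. Then (5) gives $J(\theta)\ge b$.

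Apply Lemma 3 with $m=1$, $F_0=F(-1)$ and $F_1=F(\theta)$. Then apply Lemma 4 with $\theta''=-1$ and $\theta'=v=\theta$. We obtain

$$2b^2\le\Phi\cdot\kappa\,\frac{q(2\theta)}{\theta^2}\cdot7\Phi=7\kappa\,b^2q(2\theta).$$

Thus $q(2\theta)>1/12$, so some route satisfies $w(T)+1/(12g(T))\le4\Phi/R$. For $R^*=\frac12\log(1+R/48)$, the left side of (3) is then at most

$$R^*w(T)+\frac{R}{48g(T)}\le\Phi .$$

So $R_{\rm rt}\ge\frac12\log(1+R/48)$. By concavity, this is at least $R/102$ when $R\le5.2$. When $R\ge5.2$, we have $R-\log170\ge R/102$. ∎

### E. Proof of Proposition 1

Throughout, $L$ is large and $\beta\le\sqrt L$.

*Coding scheme.* Fix any $\lambda\in\Lambda$. Let $\mu=\lfloor L/(2\beta\rho)\rfloor$ and $r=\frac12\log(1+\mu)\le\rho$. The message consists of bit strings $x_{ci}$ of rate 1, sent to $\mathtt x_{ci}$, and a common part of rate $r$, sent to $\mathtt u$.

Split the common part into $L$ equal pieces, numbered cyclically. BS $\mathtt u$ sends pieces $c,\dots,c+\mu-1$ to $\mathtt m_{ci}$. Their total rate is at most $1/(2\beta)$. BS $\mathtt m_{ci}$ adds them modulo 2 to a prefix of $x_{ci}$. The resulting string $y_{ci}$ is forwarded through $\mathtt y_{ci}$ to $\mathtt t$ and $\mathtt d_{ci}$.

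Meanwhile, $\mathtt h_c$ encodes the $N$ prefixes with an index code of rate below 1, and $\mathtt z_c$ distributes the codeword. BS $\mathtt d_{ci}$ decodes its prefix and recovers its $\mu$ pieces from $y_{ci}$. It divides its power equally among them.

Each piece is beamformed by $\mu$ copies, and all pieces arrive with the same power, which is at least $\mu/L$. The total received power of the weak BSs is at most $4L$. The user can therefore first decode all the $y_{ci}$ from $\mathtt t$, treating the weak BSs as noise. It then decodes the pieces, at any sum rate below $r$, and recovers the $x_{ci}$. Since $\mu\ge L/(4\beta\rho)$, the lower bound follows.

*Index coding with dependent variables.* Write $\operatorname{TC}(x)=\sum_iH(x_i)-H(x)$ for the total correlation. We need a small extension of [16, Theorem 2]. If $x=(x_1,\dots,x_N)$ is finite-valued and $z$ is a function of $x$ with $H(z)\le1$, then

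$$\frac{\big(I(x_i;z,x_{A_i})\big)_{i\in[N]}}{1+\operatorname{TC}(x)}\in\mathscr C(G).\tag{13}$$

To see this, code over many copies of $x$, using a seed of rate slightly above $\operatorname{TC}(x)$. For each seed, each $i$, and each value of message $i$, draw an independent codeword from the marginal of $x_i$. With high probability, some seed makes the $N$ codewords of the actual messages jointly typical. Broadcast that seed and the resulting typical $z$-sequence.

Receiver $i$ now knows the $z$-sequence and the codewords indexed by $A_i$. Its incorrect codewords are independent of these. Joint typicality decoding thus succeeds at all rates below $I(x_i;z,x_{A_i})$, which proves (13).

*Choice of $\lambda$.* By the minimax theorem, some probability vector $\lambda^*$ satisfies

$$\max_{\delta\in\mathscr C(G)}\sum_i\lambda_i^*\sqrt{\delta_i}=\max_{\delta\in\mathscr C(G)}\min_i\sqrt{\delta_i}=\beta^{-1/2}.$$

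Round its entries up to multiples of $N^{-2}$. This gives $\lambda\in\Lambda$ with

$$\sum_i\lambda_i\sqrt{\delta_i}\le2\beta^{-1/2}\qquad\text{for all }\delta\in\mathscr C(G).\tag{14}$$

*Converse.* Take any code. Let $U,x_{ci},y_{ci},z_c$ be everything received by $\mathtt u,\mathtt x_{ci},\mathtt y_{ci},\mathtt z_c$, respectively. Then $y_{ci}$ is a function of $(x_{ci},U)$, and $z_c$ is a function of $x_c=(x_{ci})_i$.

Let $S$ be the sum of the signals of the weak BSs, and let $J=I(M;S+Z)$. Then $J\le\frac12\log(1+4L)\le\rho$. The tuple $y$ determines the signal of $\mathtt t$, so

$$R\le H(y)+J\le LN+J .$$

We may assume $R\ge LN+1$. Then $J\ge1$, $H(y)\ge LN-\rho$, and $H(x)\ge H(y)-H(U)\ge LN-2\rho$. Hence

$$\operatorname{TC}(y)\le\rho,\qquad \operatorname{TC}(x)\le2\rho .$$

Nearly saturated links are used to force small total correlation in [13] as well.

Apply Lemma 3 to the weak BSs, with $m=b=1$, $F_0=M$ and $F_1$ constant. Put $D_{ci}=(z_c,x_{c,A_i})$, so that $(y_{ci},D_{ci})$ determines the signal of $\mathtt d_{ci}$. We obtain $V$ with $I(M;V)=1$ and

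$$\sqrt2\,e^{J-1}\le\sum_{c,i}\frac{\lambda_i}{\sqrt L}\sqrt{\alpha_{ci}}\le\sqrt L\sum_i\lambda_i\sqrt{\bar\alpha_i}\,.\tag{15}$$

Here $\alpha_{ci}=I(y_{ci},D_{ci};V)$, and a bar denotes the average over $c$.

Let $\delta_{ci}=I(x_{ci};D_{ci})$. The two functional relations above give

$$\alpha_{ci}\le I(y_{ci};V,U)+I(D_{ci};V,U,x_{ci})\le I(y_{ci};V,U)+\delta_{ci}+I(x_c;V,U).$$

Any functions $A_1,\dots,A_L$ of $M$ satisfy

$$\sum_cI(A_c;V,U)\le I(M;V,U)+\operatorname{TC}(A_1,\dots,A_L),$$

and $I(M;V,U)\le1+\rho$. Therefore $\bar\alpha_i\le\bar\delta_i+7\rho/L$.

Since $\sum_c\operatorname{TC}(x_c)\le2\rho\le L$, (13) and convexity give $\bar\delta/2\in\mathscr C(G)$. By (14) and (15),

$$\sqrt2\,e^{J-1}\le\sqrt L\Big(2\sqrt{2/\beta}+2\sqrt{7\rho/L}\Big)\le4\sqrt{L/\beta}\,.$$

Thus $J\le\frac12\log(L/\beta)+3$. ∎

### F. Proofs of Theorems 2 and 3

*Theorem 2.* Take $N=1$ and $\lambda_1=1$, so that $\beta=1$ and $K=6L+2$. Proposition 1 gives

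$$\mathsf C^{(3)}\ge L+\tfrac12\log L-\tfrac12\log(4\rho).$$

Consider a multi-hop routing solution of total rate at least $L$. Let $\mathcal S$ be the set of routes that miss $\mathtt t$. By (2), their total rate is at most $\frac12\log(1+L)\le\rho$. The routes reaching $\mathtt t$ therefore have total rate between $L-\rho$ and $L$.

Each route reaching $\mathtt t$ uses a link $\mathtt m_{c1}\to\mathtt y_{c1}$. Except for routes of total rate at most $\rho$, it also uses a link CP $\to\mathtt x_{c1}$. So at most $3\rho$ of the total capacity of these $2L$ links is left for $\mathcal S$.

A route reaching $n_T$ weak BSs uses at least $n_T$ of these links. Hence $\sum_{\mathcal S}r_Tn_T\le3\rho$. The routes of $\mathcal S$ with $n_T>3\rho$ carry total rate at most 1. The weak BSs have total power 1, so by Cauchy–Schwarz the other routes of $\mathcal S$ have total received power at most $3\rho$. Therefore

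$$R_{\rm rt}^\infty\le L+1+\tfrac12\log(1+3\rho),$$

and the theorem follows. ∎

*Theorem 3.* Let $G$ have $N\ge2$ receivers. Its $m$-th lexicographic power has $N^m$ receivers and broadcast rate $\beta^m$. Build the networks of Section IV for this power, with $L=\max\{N^{2m},L_0\}$. Run the assumed algorithm for each of the finitely many $\lambda$, and take the smallest output.

By Proposition 1, this determines $\log\beta$ to within

$$\frac2m\Big(\epsilon(K)+3+\tfrac12\log(4\rho)\Big).$$

For fixed $G$, both $\log K$ and $\rho$ are $\Theta(m)$. The error bound is therefore computable and tends to zero. ∎
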